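# Topologically correct polyhedral approximation of a solution set of nonlinear inequalities at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many simplices are needed to approximate the solution set of a system of inequalities in a box of $\mathbb R^n$. The constraints are polynomial or, more generally, definable in an o-minimal structure. The set may be non-convex and may have arbitrary singularities. We prove that an ambient isotopy moving points by at most $\delta$ carries the set onto an inscribed simplicial complex with at most $C\delta^{-k/2}$ simplices, where $k$ is the dimension of its boundary. We also obtain inner and outer approximations of accuracy $\delta$ with at most $C\delta^{-(n-1)/2}$ simplices. Both exponents are optimal. The constant $C$ is uniform over each definable family. For polynomial constraints it does not depend on the coefficients and, for fixed $n$, is polynomial in the sum of the degrees.

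**Keywords** Systems of nonlinear inequalities · Polyhedral approximation · Isotopic triangulation · Semialgebraic sets · Smooth parametrization

## 1 Introduction

Let $P\subset\mathbb R^n$ be a box and let $X$ be the set of solutions of the system

$$g_j(x)\le 0,\quad j=1,\dots,m,\qquad x\in P. \tag{1}$$

The set inversion method [13] and the non-uniform covering method of Evtushenko, Posypkin, Rybak and Turkin [11] enclose $X$ between two unions of boxes. In [11], geometric accuracy $\delta$ is guaranteed when the boundary of $X$ is the zero set of $\phi=\max_jg_j$ and the extrema of $\phi$ are computed exactly. A curved boundary requires of order $\delta^{-(n-1)}$ boxes, and their union need not have the topology of $X$. The authors of [11] point to simplices and other polytopes as a way to do better. We determine what can be guaranteed with simplices when the system is neither convex nor regular.

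The answer is known in two cases. A convex body is approximated by a polytope with $O(\delta^{-(n-1)/2})$ facets or vertices [8,10], and the same bound can be achieved for the total number of faces [1]. A smooth $k$-dimensional solution manifold has an isotopic approximation with $O(\delta^{-k/2})$ simplices [6,7]. There the constant and the admissible mesh size depend on a lower bound for the Jacobian, so the guarantee is lost near a singular system.

For singular algebraic surfaces in $\mathbb R^3$, isotopic meshes are constructed in [9], where accuracy is enforced by boxes of size $\delta$. The size of isotopic complexes with no accuracy requirement is studied in [14]. Singular sets also have $C^p$ triangulations [16,17]. Their differentials may drop rank, so smoothness alone does not make their piecewise linear interpolants injective.

The closest approach uses the Yomdin–Gromov lemma [4,5,12,15,18,20], which covers a semialgebraic set by boundedly many charts with bounded derivatives. Approximating each chart gives a collection of patches close to the set [21, Sect. 5.3]. With linear patches, $O(\delta^{-k/2})$ of them suffice for a $k$-dimensional set. But the patches may cross and leave gaps. They need not form a complex or reproduce the topology of the set.

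Our construction replaces the collection of charts by one continuous monotone map of the whole box. This map is only required to be close to a map with bounded second derivatives. Closeness gives the quadratic error, and monotonicity gives an embedded complex with the right topology. The result is Theorem 1. To our knowledge it is the first bound of optimal order for isotopic approximation of arbitrary compact semialgebraic sets, and the first such bound that is independent of the conditioning of the system.

Section 2 states the main theorem. Section 3 constructs the map of the box. Section 4 describes the triangulation algorithm and proves the theorem. Section 5 derives inner and outer approximations, including a version for smooth black-box constraints. Section 6 gives lower bounds and examples, and Sect. 7 concludes.

## 2 Outline of the proposed approach

Throughout, $n\ge2$, $0<\delta\le1$ and $I=[0,1]$. After scaling we take $P=I^n$. We write $|\cdot|$ for the maximum norm, $B(Z,\delta)$ for the closed $\delta$-neighborhood of $Z$, and $\partial X$ for the boundary of $X$ in $\mathbb R^n$. The letter $c$ denotes constants depending only on $n$.

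**Definition 1** A closed set $X\subseteq P$ is called *tame* in either of the following settings.

- **(S)** $X$ is given by a Boolean combination of polynomial inequalities. The sum of their degrees, called the *complexity*, is at most $D$, where $D\ge2$.
- **(O)** $X$ belongs to a fixed family definable in an o-minimal expansion of the real field.

Setting (O) includes system (1) with constraints analytic in a neighborhood of $P$.

**Definition 2** In setting (S), a number is *controlled* if it is at most $D^c$. A set or map is *controlled* if it is semialgebraic, in at most $c$ variables, with controlled complexity. In setting (O), a number is *controlled* if it is bounded in terms of the family. A set or map is *controlled* if it belongs to a definable family that depends only on the original one.

The real constants in the description of a controlled set are unrestricted. In particular, they may depend on $\delta$.

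We use the following standard facts, also with parameters. See [19, Chs. 3, 4, 6, 7] for (O) and [3, Chs. 5, 11] for (S).

- **(F1)** A first-order formula of length at most $c$ in controlled sets defines a controlled set. So does a Boolean combination of a controlled number of controlled sets.
- **(F2)** A controlled number of controlled sets and maps admits a cylindrical decomposition into a controlled number of controlled cells. The sets are unions of cells, and the maps are continuous on each cell of their domains and $C^2$ on the open ones. In particular, a controlled function of one variable has a controlled number of monotonicity intervals.
- **(F3)** There is a controlled map choosing a point in each nonempty fiber of a controlled set.

The number of successive uses of these facts will depend only on $n$.

**Theorem 1** *Let $X$ be a nonempty tame set and $k=\dim\partial X$. There is a controlled $C$ such that, for every $\delta\in(0,1]$, there exist a parallelepiped $\Pi$ containing $P$ in its interior, a triangulation $T$ of $\Pi$, and a homeomorphism $\Psi$ of $\Pi$ with the following properties.*

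1. *$\Psi$ fixes the vertices of $T$, and $|\Psi(y)-y|\le\delta$ for all $y$. The maps $(1-\theta)\,\mathrm{id}+\theta\Psi$, $\theta\in I$, are homeomorphisms of $\Pi$.*
2. *$\Psi^{-1}(X)$ and $\Psi^{-1}(\partial X)$ are subcomplexes of $T$.*
3. *$T$ has at most $C\delta^{-(n-1)/2}$ simplices, and $\Psi^{-1}(X)$ has at most $C\delta^{-k/2}$.*

The proof has three steps. We first describe $X$ by continuous functions, one coordinate at a time. We then parametrize the spaces between their graphs. Finally, we sample the parametrization on a grid with step of order $\sqrt\delta$ and join the samples.

**Definition 3** A *tower* consists of a controlled integer $r$ and continuous controlled functions

$$0=f_{j,0}\le f_{j,1}\le\dots\le f_{j,r}=1\quad\text{on } I^{j-1},\qquad j=1,\dots,n.$$

The *label* of $x\in I^j$ is the list of signs of $x_l-f_{l,i}(x_1,\dots,x_{l-1})$ for $l\le j$ and $0\le i\le r$. A *stratum of level $j$* is the set of all points with a given label, if it is nonempty. We require each set $\{f_{j,i-1}=f_{j,i}\}$ to be a union of strata of level $j-1$.

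Thus every stratum is a graph or an open band over a stratum of the previous level. It is connected, and its dimension is the number of levels at which it is a band. There are at most $(2r+1)^n$ strata of level $n$.

The next proposition comes from the classical proof of the triangulation theorem [19, Ch. 8].

**Proposition 1** *Consider a controlled number of controlled sets whose closures lie in $(0,1)^n$. After a linear change of coordinates arbitrarily close to the identity, they are unions of strata of a tower.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Let $Z$ be the union of the boundaries of the given sets. It is compact and has dimension less than $n$. We claim that, after a small shear $(x',x_n)\mapsto(x'-x_nu,x_n)$, it is covered by a controlled number of graphs of continuous controlled functions on $\mathbb R^{n-1}$.

In setting (S), $Z$ lies in the zero set of a nonzero polynomial of controlled degree. A generic shear makes its leading coefficient in $x_n$ a nonzero constant. The ordered real parts of its complex roots are the required functions.

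In setting (O), choose the shear so that $Z$ has finite vertical fibers, using the good directions lemma [19, Ch. 7]. Triangulate the projection of $Z$ so that over each open simplex $Z$ is a finite union of graphs of continuous functions. This is uniform in families by definable triviality [19, Ch. 9]. At a boundary point of a simplex, the set of limit values of such a function is connected and finite. Hence the function extends continuously to the closed simplex. Extend it to $\mathbb R^{n-1}$ by the definable Tietze theorem, which can be realized by an explicit first-order formula. This proves the claim.

By truncating and applying a cutoff, make the functions take values in $(0,1)$ and equal $1/2$ outside a compact subset of $(0,1)^{n-1}$, with their graphs still covering $Z$. Sort them pointwise into $f_{n,1}\le\dots\le f_{n,r-1}$. Apply the induction hypothesis to the sets $\{f_{n,i-1}<f_{n,i}\}$, $2\le i<r$, and to the sets $\{x':(x',f_{n,i}(x'))\in Y\}$ for each given $Y$.

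A graph stratum then lies in $Y$ or misses it by construction. So does a band stratum, since it is connected and misses $\partial Y$. Repeating functions makes $r$ the same at all levels. □

## 3 Parametrizing the box by a single map

**Definition 4** A map on $I^d$ is *$A$-smooth* if it is $C^1$, the map and its first partial derivatives are bounded by $A$, and these derivatives are $A$-Lipschitz in each variable.

Suppose that $N$ maps of $(\tau,t)\in I\times I^d$ are $A$-smooth, their $\tau$-derivatives vanish at $\tau=0,1$, and each starts where the previous one ends. Running them in consecutive time intervals of length $1/N$ gives an $N^2A$-smooth map. We call it their *concatenation*.

Lemmas 1 and 2 adapt two devices from proofs of the Yomdin–Gromov lemma [5,12,18]: following a curve along which a derivative is nearly maximal, and slowing down quadratically at endpoints.

**Lemma 1** *Let $g(x,t)$ be a controlled map on $I\times I^d$ that is bounded by $A$ and is $A$-Lipschitz in each $t_i$. A controlled number of points divides $I$ into open intervals $J$ with the following property. There is a controlled $C^1$ function $u:J\to[-1,1]$, with $u'$ positive and monotone, such that*

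$$|g(x,t)-g(x',t)|\le 2(d+1)A\,|u(x)-u(x')|,\qquad x,x'\in J,\ t\in I^d. \tag{2}$$

*Proof* We may take $A=1$. Let $W$ be the set of interior points near which $g$ is $C^1$. Its complement has dimension at most $d$. After deleting a controlled number of values of $x$, each fiber $W_x$ is dense in $I^d$. At a remaining $x$, the map $g(\cdot,t)$ is continuous for $t\in W_x$, and hence for every $t$ by the Lipschitz condition.

Put $w(x)=\sup_{t\in W_x}|\partial_xg(x,t)|$. For a controlled curve $t(x)\in W_x$, outside a finite set,

$$|\partial_xg(x,t(x))|\le\Big|\frac{d}{dx}g(x,t(x))\Big|+\sum_i|t_i'(x)|. \tag{3}$$

The right side has a controlled integral, because the functions being differentiated are bounded and have a controlled number of monotonicity intervals. If $w$ were infinite on an interval, (F3) would give a curve making the left side exceed any prescribed number there, with control independent of that number. This is impossible. So $w$ is finite after a controlled number of further deletions.

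Choose $t(x)$ so that the left side of (3) is at least $w(x)/2$. Subdivide so that on each interval the components of $(x,t(x),g(x,t(x)))$ have continuous monotone derivatives of constant sign, and one component has the largest absolute derivative throughout. Let $u$ be this component or its negative. Then $u'\ge1$ and $w\le2(d+1)u'$.

For a dense set of $t$, the segment $J\times\{t\}$ lies in $W$ except for finitely many points. Integration gives (2) for these $t$, and continuity in $t$ gives it for all $t$. □

In the next two lemmas, $G(p,x,t)$ is a continuous controlled map $I^{j-1}\times I\times I^d\to\mathbb R^n$ such that every $G(p,x,\cdot)$ is $A$-smooth, with $A$ controlled.

**Lemma 2** *There are a controlled $A'$ and a controlled map $(p,\tau)\mapsto\beta_p(\tau)$ such that, for every $p$, $\beta_p$ is an increasing homeomorphism of $I$ and $G(p,\beta_p(\tau),t)$ is $A'$-smooth in $(\tau,t)$.*

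*Proof* All subdivisions and choices are made by (F1)–(F3) with $p$ as a parameter, and we omit $p$ from the notation.

The map $(G,\nabla_tG)$ is continuous in $(x,t)$, since the difference quotients in $t$ converge uniformly. Apply Lemma 1 to it. On the closure of each resulting interval, use the affine normalization $s\in I$ of $u$ as a new coordinate. Then $G$ becomes a map $K(s,t)$ such that $K$ and $\nabla_tK$ are $cA$-Lipschitz in every variable.

Since $K(\cdot,t)$ is definable and Lipschitz, it has a right derivative $\dot K(s,t)$ for $s<1$. Set $\dot K(1,\cdot)=0$. The map $\dot K$ is bounded by $cA$. It is $cA$-Lipschitz in $t$, because the difference quotients of $K$ in $s$ have $t$-derivatives bounded by $cA$.

Apply Lemma 1 to $\dot K$, and let $(a,b)$ be one of the resulting intervals. The new function $u'$ is monotone and has integral at most $2$, so $u'(s)\le2/\min(s-a,b-s)$. Hence $\dot K$ is locally Lipschitz on $(a,b)\times I^d$, it equals $\partial_sK$ there, and for each $t$ and almost every $s$,

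$$|\partial_s\dot K(s,t)|\le\frac{cA}{\min(s-a,b-s)}. \tag{4}$$

Substitute $s=a+(b-a)q(\tau)$, where

$$q(\tau)=3\tau^2-2\tau^3,\qquad q'(0)=q'(1)=0,\qquad (q')^2\le18\min(q,1-q).$$

The $\tau$-derivative of the resulting map is $(b-a)q'\dot K$. It tends uniformly to zero at both ends and is $cA$-Lipschitz in $t$. Its own $\tau$-derivative is

$$(b-a)q''\dot K+(b-a)^2(q')^2\partial_s\dot K,$$

which is bounded by $cA$ by (4). So the resulting map is $cA$-smooth. Concatenating over all intervals of both subdivisions proves the lemma. □

The map $\beta_p$ is generally discontinuous in $p$, so it cannot be used directly to build a triangulation. The next lemma repairs this. It divides each fiber into moving segments and parametrizes each segment by a map $\beta_{p^*}$ with $p^*$ close to $p$.

**Definition 5** Let $0=f_0\le\dots\le f_r=1$ be continuous functions on $I^{j-1}$. A continuous map $\sigma:I^{j-1}\times I\to I$ is *adapted* to them if $\sigma(p,i/r)=f_i(p)$ and, on $[(i-1)/r,i/r]$, the function $\sigma(p,\cdot)$ is strictly increasing when $f_{i-1}(p)<f_i(p)$ and constant otherwise.

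**Lemma 3** *Let $f_0,\dots,f_r$ be the functions of level $j$ of a tower. There is a controlled $A''$ with the following property. For every $\eta>0$ there are a controlled adapted map $\sigma$ and a continuous controlled map $\widetilde G(p,\tau,t)$, which is $A''$-smooth in $(\tau,t)$, such that*

$$|G(p,\sigma(p,\tau),t)-\widetilde G(p,\tau,t)|\le\eta.$$

*The control is independent of $\eta$.*

*Proof* Take a cylindrical decomposition on whose cells $\beta$ is continuous. Let $\Gamma_1,\dots,\Gamma_N$ be the base cells, which partition $I^{j-1}$. If $p'\to p$ within one $\Gamma_\nu$, then $\beta_{p'}(\tau)\to\beta_p(\tau)$ for all but finitely many $\tau$. These maps are increasing homeomorphisms of $I$, so the convergence is uniform. Hence $\beta_p(\tau)$ and $\beta_p^{-1}(x)$ are continuous on $\Gamma_\nu\times I$.

Each cell has a controlled open neighborhood $W_\nu$ with a controlled continuous retraction $\pi_\nu:W_\nu\to\Gamma_\nu$. To construct it, retract the first coordinates by induction. Then replace the last coordinate by the value of the defining function if the cell is a graph, and keep it if the cell is a band, restricting to the points whose image lies in the band. Intersect $W_\nu$ with $\{|\pi_\nu(p)-p|<\rho\}$, where $\rho$ is so small that

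$$|G(p,x,t)-G(\pi_\nu(p),x,t)|\le\eta/4,\qquad p\in W_\nu\cap I^{j-1}. \tag{5}$$

Let $d_\nu(p)$ be the distance from $p$ to the complement of $W_\nu$, truncated at $1$. By compactness, $\max_\nu d_\nu\ge2\gamma$ on $I^{j-1}$ for some $\gamma>0$. The functions $\chi_\nu=\min(1,\max(0,d_\nu/\gamma-1))$ have supports in $W_\nu$ and satisfy $\max_\nu\chi_\nu=1$. Put

$$a_{i,\nu}=f_{i-1}+(f_i-f_{i-1})\max(0,\chi_1,\dots,\chi_\nu),\qquad 1\le i\le r,\ 0\le\nu\le N.$$

These functions increase with $\nu$ from $f_{i-1}$ to $f_i$. Moreover, $a_{i,\nu-1}=a_{i,\nu}$ wherever $\chi_\nu=0$.

Fix $i$ and $\nu\ge1$, and write $a=a_{i,\nu-1}(p)$, $b=a_{i,\nu}(p)$. For $p\in W_\nu$ let $p^*=\pi_\nu(p)$ and $R(x,t)=G(p,x,t)-G(p^*,x,t)$. With $q=q(\tau)$, define

$$x(\tau)=\beta_{p^*}\big((1-q)\beta_{p^*}^{-1}(a)+q\beta_{p^*}^{-1}(b)\big),$$

$$\widetilde G_{i,\nu}(p,\tau,t)=G(p^*,x(\tau),t)+(1-q)R(a,t)+qR(b,t).$$

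For $p$ outside the support of $\chi_\nu$, put $x(\tau)=a$ and $\widetilde G_{i,\nu}=G(p,a,t)$. The two definitions apply on open sets covering $I^{j-1}$ and agree on the overlap, where $a=b$. So both maps are continuous in all variables.

By Lemma 2, $\widetilde G_{i,\nu}$ is $c(A+A')$-smooth in $(\tau,t)$. It runs from $G(p,a,t)$ to $G(p,b,t)$ and has zero $\tau$-derivative at both ends. By (5), it differs from $G(p,x(\tau),t)$ by at most $\eta/2$.

Concatenate the $rN$ pieces in lexicographic order of $(i,\nu)$. This gives $\widetilde G$ and a continuous map $\sigma^0$, nondecreasing in $\tau$, with $\sigma^0(p,i/r)=f_i(p)$. Let $\sigma^1$ interpolate these values piecewise linearly in $\tau$. For $0<\theta<1$ the map $\sigma=(1-\theta)\sigma^0+\theta\sigma^1$ is adapted. For small $\theta$, uniform continuity of $G$ bounds the additional error by $\eta/2$.

The numbers $\rho,\gamma,\theta$ enter only as real constants, and $N$ does not depend on $\eta$. □

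Given maps $\sigma_j$ adapted to the levels of a tower, define $E_j:I^j\times I^{n-j}\to I^n$ by

$$E_n(x)=x,\qquad E_{j-1}(x,(t_j,t))=E_j\big((x,\sigma_j(x,t_j)),t\big). \tag{6}$$

Put $H=E_0$. Its first $j$ components depend only on the first $j$ variables and define a map $H_j:I^j\to I^j$. By (6),

$$E_j(H_j(t'),t)=H(t',t). \tag{7}$$

**Proposition 2** *For every tower there is a controlled $A$ such that, for every $\eta>0$, controlled adapted maps $\sigma_1,\dots,\sigma_n$ can be chosen with $H$ uniformly within $\eta$ of a controlled $A$-smooth map.*

*Proof* Start with $G_n=E_n$. For $j=n,\dots,1$, apply Lemma 3 to $G_j$ with $p=(x_1,\dots,x_{j-1})$, $x=x_j$ and error $\eta/n$. Call the resulting maps $\sigma_j$ and $G_{j-1}$. By (6), $|E_j-G_j|\le(n-j)\eta/n$. The map $G_0$ is the required approximation. □

## 4 An algorithm for triangulating the solution set

Fix a tower and apply Proposition 2 with $\eta=\delta/(10n)$. Let $M$ be the least positive multiple of $2r$ with $n^2A/M^2\le\eta$. Then $M\le C\delta^{-1/2}$ with $C$ controlled. Put

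$$\kappa=2\eta=\delta/(5n).$$

By Taylor's formula, $H$ is within $\kappa$ of an affine map on every cube of side $1/M$. Set $M_j=M$ for $j<n$ and $M_n=2r$.

At level $j$ write $s_\ell(x)=\sigma_j(x,\ell/M_j)$ for $0\le\ell\le M_j$. A *layer* is a pair of adjacent indices. We denote its even member by $e$ and its odd member by $o$.

**Algorithm 1** (The Triangulation Algorithm)

```
Input:  a tower, the maps σ_1,…,σ_n, the numbers M_1,…,M_n
Output: a triangulation T_n of I^n
T_0 := a single point
for j = 1,…,n do
    order the vertices of T_{j-1} by the number of zeros in their labels,
        fewest first, breaking ties in a fixed way
    for each vertex v and l = 0,…,M_j put v^l := (v, s_l(v))
    for each simplex [v_0,…,v_k] of T_{j-1}, listed in that order,
        each layer {e,o}, and each i = 0,…,k do
            add conv{v_0^o,…,v_i^o, v_i^e,…,v_k^e} and its faces to T_j
return T_n
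```

Coinciding points and simplices are identified. Let $\hat s_\ell$ be the piecewise linear interpolant of $s_\ell$ on $T_{j-1}$.

**Proposition 3** *$T_j$ is a triangulation of $I^j$. At most $(2j+1)M_j$ of its simplices project onto any given simplex of $T_{j-1}$.*

*Proof* We use induction on $j$. Fix $\Delta=[v_0,\dots,v_k]\in T_{j-1}$ and a layer. For $0\le i\le k+1$, let $h_i$ be the affine function on $\Delta$ equal to $s_o$ at $v_0,\dots,v_{i-1}$ and to $s_e$ at the other vertices. These functions pass monotonically from $\hat s_e$ to $\hat s_o$.

The simplices of this layer that project onto $\Delta$ are the graphs of the $h_i$ and the regions between distinct consecutive ones. Since the vertex order is global, faces of simplices over larger base simplices add nothing to this list. Over all layers, the relative interiors of the listed simplices partition $\operatorname{relint}\Delta\times I$. Thus $T_j$ is closed under taking faces, and the relative interiors of its simplices partition $I^j$. The count follows from $k\le j-1$. □

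**Proposition 4** *There are homeomorphisms $\Psi_j$ of $I^j$ of the form $\Psi_j(y,y_j)=(\Psi_{j-1}(y),\psi_j(y,y_j))$, with $\psi_j$ strictly increasing in $y_j$, that fix the vertices of $T_j$ and have the following properties for each $\Delta\in T_j$.*

- *(a) $\Psi_j(\operatorname{relint}\Delta)$ lies in one stratum, and this stratum contains a vertex of $\Delta$.*
- *(b) If $j<n$, then $\Psi_j(\Delta)\subseteq H_j(Q)$ for a cube $Q$ of side $1/M$.*

*Proof* The case $j=0$ is trivial. Let $y=\sum_i\lambda_iv_i$ lie in the relative interior of $\Delta=[v_0,\dots,v_k]\in T_{j-1}$. Put $x=\Psi_{j-1}(y)$, and let $\Gamma$ be the stratum containing $x$.

All vertices of $\Delta$ lie in the closure of $\Gamma$, so their labels arise from the label of $\Gamma$ by turning some signs into zeros. By (a) and the choice of order, $v_0\in\Gamma$.

Fix a layer. By Definitions 3 and 5, the signs of $s_o-s_e$ and of all $s_\ell-f_{j,i}$ are constant on $\Gamma$. If $s_o=s_e$ on $\Gamma$, equality holds at every vertex of $\Delta$ by continuity. Otherwise it fails at $v_0$. Therefore

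$$\hat s_e(y)=\hat s_o(y)\iff s_e(x)=s_o(x). \tag{8}$$

For $\tau\in I$ put

$$\mu_i=\min\Big(\lambda_i,\max\Big(0,\tau-\sum_{l<i}\lambda_l\Big)\Big),\qquad (y,S(y,\tau))=\sum_i\big((\lambda_i-\mu_i)v_i^e+\mu_iv_i^o\big). \tag{9}$$

Here $\sum_i\mu_i=\tau$, and the last sum is a convex combination of the vertices of one simplex of $T_j$. The function $S$ is continuous on $I^{j-1}\times I$. It passes monotonically from $\hat s_e(y)$ to $\hat s_o(y)$ as $\tau$ increases.

For $j<n$ take $\theta_j\in(0,1]$, to be specified in Proposition 5, and define

$$U(y,\tau)=(1-\theta_j)S(y,\tau)+\theta_j\big((1-\tau)\hat s_e(y)+\tau\hat s_o(y)\big),$$

$$V(y,\tau)=\sigma_j\big(x,((1-\tau)e+\tau o)/M\big).$$

For $j=n$ use instead

$$U=(1-\tau)\hat s_e(y)+\tau\hat s_o(y),\qquad V=(1-\tau)s_e(x)+\tau s_o(x). \tag{10}$$

By (8), the functions $U(y,\cdot)$ and $V(y,\cdot)$ are either both constant or both strictly monotone in the same direction. Taken over all layers, the rule

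$$\Psi_j(y,U(y,\tau))=(x,V(y,\tau))$$

therefore defines an increasing bijection of $\{y\}\times I$ onto $\{x\}\times I$. It fixes the vertices $v^\ell$. For each layer, $(y,\tau)\mapsto(y,U)$ is a continuous map of a compact space, and hence a quotient map onto its image. So $\Psi_j$ is continuous, and it is a homeomorphism. Property (b) follows from the formula for $V$.

It remains to prove (a) for a simplex $\Delta'$ of the layer that projects onto $\Delta$. If $\Delta'$ is the graph of $\hat s_e$, its relative interior is mapped into the graph of $s_e$ over $\Gamma$. This graph lies in one stratum and contains $v_0^e$.

Otherwise $s_e\ne s_o$ on $\Gamma$, the point $v_0^o$ is a vertex of $\Delta'$, and $\operatorname{relint}\Delta'$ misses the graph of $\hat s_e$. Both $v_0^o$ and $\Psi_j(\operatorname{relint}\Delta')$ lie over $\Gamma$ between the graph of $s_e$, excluded, and the graph of $s_o$, included. Since $o$ is odd and $2r$ divides $M_j$, the number $o/M_j$ is not a multiple of $1/r$. Hence all these points lie strictly between the same two consecutive functions $f_{j,i}$, and so in one stratum. □

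For $t\in I^{n-j}$, let $\widehat E_j(\cdot,t)$ be the piecewise linear interpolant of $E_j(\cdot,t)$ on $T_j$. It does not depend on the numbers $\theta_i$.

**Proposition 5** *The numbers $\theta_j$ can be chosen so that, for $0\le j\le n-1$,*

$$|E_j(\Psi_j(z),t)-\widehat E_j(z,t)|\le5j\kappa,\qquad z\in I^j,\ t\in I^{n-j}. \tag{11}$$

*Proof* The case $j=0$ is trivial. For the induction step, keep the notation of the previous proof, fix $t$, and put

$$w(x',\tau)=E_{j-1}\big(x',(((1-\tau)e+\tau o)/M,\,t)\big).$$

By (6),

$$w(v_i,0)=E_j(v_i^e,t),\qquad w(v_i,1)=E_j(v_i^o,t),\qquad w(x,\tau)=E_j(\Psi_j(y,U),t).$$

By Proposition 4(b) and (7), the values $w(x',\tau)$ with $x'\in\Psi_{j-1}(\Delta)$ are values of $H$ on one cube of side $1/M$. On this cube $H$ is within $\kappa$ of an affine map. So there is a single vector $\xi$ such that

$$|w(x',\tau)-w(x',0)-\tau\xi|\le2\kappa,\qquad x'\in\Psi_{j-1}(\Delta),\ \tau\in I. \tag{12}$$

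This applies to $x$ and to all $v_i$. By (9),

$$\widehat E_j((y,S),t)=\sum_i\lambda_iw(v_i,0)+\sum_i\mu_i\big(w(v_i,1)-w(v_i,0)\big).$$

The first sum is within $5(j-1)\kappa$ of $w(x,0)$ by induction. The second is within $2\kappa$ of $\tau\xi$ by (12). Applying (12) once more, the total is within $(5j-1)\kappa$ of $w(x,\tau)$.

Finally, $|U-S|\le\theta_j$, and $\widehat E_j$ is uniformly continuous on $I^j\times I^{n-j}$. For small $\theta_j$, replacing $S$ by $U$ changes its value by at most $\kappa$. □

*Proof of Theorem 1* Rescale $P$ to $[1/3,2/3]^n$ and apply Proposition 1 to $X$ and $\partial X$. These changes of coordinates distort distances by a bounded factor, which can be absorbed into $C$. Let $\Pi$ be the unit cube in the new coordinates, $T=T_n$ and $\Psi=\Psi_n$.

We have $E_{n-1}(x,\ell/M_n)=(x,s_\ell(x))$. Hence (11) gives

$$|\Psi_{n-1}(y)-y|\le\delta,\qquad |s_\ell(\Psi_{n-1}(y))-\hat s_\ell(y)|\le\delta.$$

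By (10), $\Psi$ moves every point by at most $\delta$. The $j$-th component of $(1-\theta)\,\mathrm{id}+\theta\Psi$ depends only on the first $j$ coordinates and increases strictly from $0$ to $1$ in the $j$-th. So this map is a homeomorphism, which proves statement 1.

By Proposition 4(a), the closed sets $\Psi^{-1}(X)$ and $\Psi^{-1}(\partial X)$ are unions of relative interiors of simplices. This proves statement 2. It also shows that a simplex lies in $\Psi^{-1}(X)$ exactly when all its vertices lie in $X$.

By Proposition 3, $T$ has at most $crM^{n-1}$ simplices. This proves statement 3 when $k=n-1$. If $k<n-1$, then $\dim X=k$. Count, level by level, the simplices whose relative interiors are mapped into a given stratum of $X$. At a graph level, exactly one such simplex lies over each base simplex counted at the previous level. At a band level there are at most $cM$. There are at most $k$ band levels, so the total is at most $(2r+1)^n(cM)^k$. □

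**Corollary 1** *In setting (S), fix $n$ and $D$. Assign unit cost to exact arithmetic operations, comparisons, and extraction of real roots of univariate polynomials of bounded degree. Then $T$ and $\Psi^{-1}(X)$ can be computed in $O(\delta^{-(n-1)/2})$ operations. The simplex containing a given point can then be found in $O(\log(2/\delta))$ operations.*

*Proof* The inputs form finitely many semialgebraic families. Hence the objects in Propositions 1 and 2 belong to fixed semialgebraic families, and $r$ and $A$ can be fixed. The required properties are first-order conditions on the parameters of these families. By definable choice, the parameters can be taken to be semialgebraic functions of the coefficients and $\delta$.

Each value of $\sigma_j$ or $f_{j,i}$ therefore costs $O(1)$ operations. Over each simplex of $T_{j-1}$, generate the monotone list in the proof of Proposition 3, skipping repetitions. This costs $O(M_j)$ operations per base simplex. A point is located by one binary search in such a list at each level. □

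## 5 Inner and outer approximations of the solution set

The polyhedron $\Psi^{-1}(X)$ need neither contain $X$ nor lie in it. We now obtain two-sided inclusions of the kind used in [11].

**Proposition 6** *Let $Z\subseteq P$ be closed and controlled. There is a triangulation of $P$ with at most $C\delta^{-(n-1)/2}$ simplices, $C$ controlled, each of which misses $Z$ or lies in $B(Z,\delta)$.*

*Proof* We may assume $Z\ne\emptyset$. Apply Theorem 1, in a larger box, to $Y=B(Z,\delta/2)$ with accuracy $\delta/4$. A simplex of $\Psi^{-1}(Y)$ lies in $B(Z,3\delta/4)$. The relative interior of any other simplex is mapped outside $Y$, so that simplex is at distance at least $\delta/4$ from $Z$. Intersect the triangulation with $P$ and subdivide the resulting polytopal complex barycentrically. This multiplies its size by at most $c$. □

**Theorem 2** *Let $X$ be tame. There is a triangulation of $P$ with at most $C\delta^{-(n-1)/2}$ simplices, $C$ controlled, having subcomplexes $Q_I$ and $Q_B$ such that $\partial X\subseteq Q_B\subseteq B(\partial X,\delta)$ and*

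$$X\setminus B(\partial X,\delta)\subseteq Q_I\subseteq X\subseteq Q_I\cup Q_B\subseteq X\cup B(\partial X,\delta). \tag{13}$$

*Proof* Apply Proposition 6 to $Z=\partial X$. Let $Q_B$ be the union of the $n$-simplices meeting $\partial X$. Every other $n$-simplex is connected and misses $\partial X$, so it lies inside or outside $X$. Let $Q_I$ be the union of those inside. □

No regularity assumption is needed. Likewise, in setting (S), Corollary 1 decides membership in $X$ for points farther than $\delta$ from $\partial X$, with logarithmic query time and $O(\delta^{-(n-1)/2})$ storage. These are the bounds obtained for convex bodies in [2].

Since $C$ does not depend on the coefficients, we can also treat smooth constraints that are not tame and are known only through their values. As in [11], put $\phi=\max_jg_j$ and $\partial_\varepsilon X=\{x\in P:|\phi(x)|\le\varepsilon\}$.

**Theorem 3** *Let $\nu\ge1$ be an integer, and let the functions $g_j\in C^\nu(P)$ have all derivatives of order $\nu$ bounded by a known $L$. For $\varepsilon,\delta\in(0,1]$, their values at $O(\varepsilon^{-n/\nu})$ points determine a covering of $P$ by*

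$$O\big(\varepsilon^{-n/\nu}+\varepsilon^{-(n+1)/(2\nu)}\delta^{-(n-1)/2}\big)$$

*simplices with disjoint interiors, and unions $Q_I,Q_B$ of these simplices that satisfy (13) with $\partial_\varepsilon X$ in place of $\partial X$. The constants depend only on $n,m,\nu,L$.*

*Proof* Divide $P$ into equal cubes of side $\rho$, where $\rho$ is of order $\varepsilon^{1/\nu}$. Take $\rho$ small enough that interpolation on each cube gives polynomials $p_j$ of degree less than $\nu$ with $|g_j-p_j|\le\varepsilon/2$.

In each cube put $\psi=\max_jp_j$ and $Z=\{|\psi|\le\varepsilon/2\}$. Then $Z\subseteq\partial_\varepsilon X$. Outside $Z$, the function $\phi$ is nonzero and has the sign of $\psi$. After rescaling, Proposition 6 triangulates the cube with $O((1+\rho/\delta)^{(n-1)/2})$ simplices. Put those meeting $Z$ into $Q_B$, and the remaining ones on which $\psi<0$ into $Q_I$. The inclusions follow, and summing over the $\rho^{-n}$ cubes gives the bound. □

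For $C^\infty$ constraints and $\varepsilon$ equal to any fixed positive power of $\delta$, this gives $\delta^{-(n-1)/2-o(1)}$ simplices.

## 6 Examples

### 6.1 Curved boundaries

Let $X$ be a fixed Euclidean sphere of dimension $k$, $1\le k\le n-1$. A convex subset of $B(X,\delta)$ has diameter $O(\sqrt\delta)$, as one sees by considering the midpoint of two of its points. So a complex within Hausdorff distance $\delta$ of $X$ has at least a constant times $\delta^{-k/2}$ simplices. Thus the exponent in Theorem 1 is optimal for every $k$.

For $k=n-1$ it is in fact optimal for each tame set having one boundary point of nonzero Gaussian curvature.

**Proposition 7** *Let $X$ be tame. Suppose that near some point $\partial X$ is the graph $x_n=f(x')$ of a $C^2$ function with nonsingular Hessian. Then there is $c_X>0$ such that any finite family of simplices whose union is within Hausdorff distance $\delta$ of $\partial X$ has at least $c_X\delta^{-(n-1)/2}$ members. Any such family of axis-parallel boxes has at least $c_X\delta^{-(n-1)}$ members.*

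*Proof* All constants here may depend on $X$, and we may assume that $\delta$ is small. Choose a small box $R=R'\times R''$ around the point that contains the graph over $R'$, with $|\det\nabla^2f|$ bounded below on $R'$.

Replace each simplex $\Delta$ by $R\cap B(\Delta,\delta)$. These convex polytopes have boundedly many vertices, cover the graph over $R'$, and lie in the region $|x_n-f(x')|=O(\delta)$. Project them to $R'$ and triangulate the projections. By lifting the vertices of a resulting simplex, we see that $f$ is within $O(\delta)$ of an affine function $\ell$ on it.

Let $\Lambda$ be an affine map of the standard simplex onto a full-dimensional such simplex. The function $F=\delta^{-1}(f-\ell)\circ\Lambda$ is bounded and belongs to a fixed definable family. Along coordinate lines, $F$ and its first derivatives have boundedly many monotonicity intervals. Hence, for every $K>0$,

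$$\int|\partial_iF|=O(1),\qquad \int_{|\partial_iF|<K}|\partial_j\partial_iF|=O(K).$$

For a large constant $K$, the first bound gives $|\nabla F|<K$ on at least half the volume. The second then gives a point where $\nabla^2F=O(1)$. Taking determinants there yields $(\det\Lambda)^2=O(\delta^{n-1})$. So each simplex has volume $O(\delta^{(n-1)/2})$, which proves the first bound.

The gradient map of $f$ is open, so we may move $R$ to a place where all partial derivatives of $f$ are bounded away from zero. A box contained in $R\cap B(\partial X,2\delta)$ then has all sides $O(\delta)$. This proves the second bound. □

### 6.2 A thin ring

Consider the ring $X_w=\{(1-w)^2\le x_1^2+x_2^2\le1\}$ with $0<w\le1/2$. The case $w=10^{-3}$ is Example 1 of [11]. Theorems 1 and 2 use $O(\delta^{-1/2})$ triangles, uniformly in $w$.

A segment in $X_w$ has Euclidean length at most $2\sqrt{2w}$, and a loop around the hole has length at least $\pi$. So a complex contained in $X_w$ that surrounds the hole has at least $w^{-1/2}$ edges. Containment and correct topology therefore cannot be required of the same polyhedron under a bound independent of the coefficients. This is why Theorems 1 and 2 produce different polyhedra.

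### 6.3 The workspace of a parallel robot

The workspace in Example 3 of [11] is given by

$$(l_u^{\min})^2\le(x_1-p_u(\xi))^2+(x_2-q_u(\xi))^2\le(l_u^{\max})^2,\qquad u=1,2,3,$$

where $p_u,q_u$ are affine in $\cos\xi$ and $\sin\xi$. For a fixed orientation $\xi$, Theorem 1 gives an isotopic approximation with $O(\delta^{-1/2})$ triangles.

If $\xi\in[0,2\pi]$ is a third coordinate, the workspaces of all such robots within a fixed box form one family in setting (O). So $O(\delta^{-1})$ simplices suffice, with one constant for all link lengths and attachment points. This includes the designs at which components of the workspace appear or merge.

## 7 Conclusions

Solution sets of tame systems have topologically correct polyhedral approximations at the rate known for convex bodies and smooth manifolds. The bound is uniform over definable families, so it holds at and near singular systems. Inner and outer approximations need $O(\delta^{-(n-1)/2})$ simplices, against order $\delta^{-(n-1)}$ boxes for a curved boundary.

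The construction relies on cylindrical decomposition. We have not estimated the exponent $c$ in the constant $D^c$, analyzed the bit complexity, or implemented the algorithm, and the simplices may be very thin. The optimal dependence on $D$ is not determined here.
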